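# The Symmetric Teacher-Student Perceptron: a Short Proof of the Replica Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Bayes-optimal replica formula for the symmetric binary Perceptron with a teacher, at every margin $\kappa$ and sample density $\alpha$. The proof works directly with $\pm1$ patterns and hard constraints. Examples are removed one at a time and exchanged for a Gaussian observation of the teacher, and the cost of each exchange is the entropy of a single bit. We also identify the limiting overlap, and read the second-order instability, the first-order transition and the spinodal from one scalar function. At positive temperature, one expansion gives the instability lines of the replica-symmetric functional for both the constant and the linear potential.

## I. INTRODUCTION

Learning a binary Perceptron from a teacher is a classical problem of statistical mechanics [1]. The replica method predicts that the student jumps to perfect recovery at a finite number of examples per weight [2,3]. In the symmetric Perceptron, well studied as a storage problem [4], the label only records whether a pattern lies between two parallel hyperplanes. A weight vector then cannot be told apart from its opposite.

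Catania, Decelle and Korpe [5] analyzed the teacher-student version of this model with replicas. They state no formal theorem. We take as their main result the quenched Bayes-optimal free entropy and the scenario it implies: the uncorrelated state undergoes a second-order instability, the teacher takes over at a first-order transition, and suboptimal states survive up to a spinodal. These statements are Theorems 1 and 2 below.

The closest earlier work is that of Barbier, Krzakala, Macris, Miolane and Zdeborová [6], whose theorems on generalized linear models contain Theorem 1. They call this model the symmetric door, and they also give its stability line and a numerical phase diagram. Their proof interpolates inside the activation function. It is carried out for a smooth activation, Gaussian patterns and added Gaussian noise, and three approximation arguments then remove these assumptions. The Hamilton–Jacobi proof of Chen and Xia [7] works under the same three assumptions. A short argument by joint convexity is available when the observations are Gaussian channels and the parameters are their strengths [8, App. B], which is not the situation here.

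In this work we never deform an example: it is either present or absent. Its contribution to the entropy is then a bounded continuous function of one predicted probability, and the central limit theorem evaluates it. No smoothing, noise removal or universality argument is needed, and we never differentiate the constraints. Concentration of the overlap follows from two elementary facts: a conditional mean is the best predictor, and relative entropy is nonnegative. The interpolation is a telescoping sum, with no differential equation to solve.

Several ingredients are borrowed. Letting the path follow the current overlap, along a flow that does not contract, is the adaptive interpolation idea of Barbier and Macris [9], used for sparse factor graphs in [10]. Reeves and Pfister [11] added measurements one at a time in the linear model. Forcing the overlap to concentrate with a Gaussian side channel is standard [6,12], and the incremental form of that channel comes from [13]. The concavity in Lemma 1 is known from [6]. Our contribution is the shorter route, in particular the proofs of Lemmas 2–4 and of the overlap limit.

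At positive temperature, Ref. [5] works within the annealed and replica-symmetric (RS) approximations. We derive its annealed formula and its instability lines in that same sense. We do not prove that the RS approximation is exact at $T>0$.

Section II defines the model, Section III treats the annealed free energy, and Section IV states the quenched results. The proofs are in Appendices A and B.

## II. DEFINITION OF THE MODEL

Fix $\kappa>0$. Let $\sigma(x)=+1$ if $|x|\le\kappa$ and $\sigma(x)=-1$ otherwise. The teacher $w_0$ and the patterns $\xi^1,\xi^2,\dots$ are independent and uniform on $\{\pm1\}^N$. The labels are $\sigma_0^\mu=\sigma(\xi^\mu\cdot w_0/\sqrt N)$. With $M/N\to\alpha\in(0,\infty)$, the partition function is

$$
\mathcal Z=\sum_{w\in\{\pm1\}^N}\exp\Big[-\beta\sum_{\mu=1}^M V\big(\xi^\mu\cdot w/\sqrt N,\ \sigma_0^\mu\big)\Big].\tag{1}
$$

The piece-wise constant potential is $V^{(0)}(x,s)=\mathbf 1\{\sigma(x)\ne s\}$. The linear potential is $V^{(1)}(x,s)=\big||x|-\kappa\big|\,V^{(0)}(x,s)$. At $T=1/\beta=0$, $\mathcal Z$ counts the students that reproduce every label. The Gibbs measure is uniform on these students, and it is the posterior law of the teacher.

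Throughout, $z,z',z''$ are independent standard Gaussians with density $\varphi$, and $\mathsf H(x)=-x\log x-(1-x)\log(1-x)$. We set

$$
p=\operatorname{erf}(\kappa/\sqrt2),\qquad \bar p=1-p,\qquad b=2\kappa\varphi(\kappa)=\mathbb E\big[(1-z^2)\mathbf 1_{|z|\le\kappa}\big].
$$

Let $K(R)$ be the probability that two standard Gaussians of correlation $R$ both lie in $[-\kappa,\kappa]$. Their density $n$ satisfies $\partial_Rn=\partial_x\partial_yn$. Integrating over the square gives

$$
K'(R)=\frac{e^{-\kappa^2/(1+R)}-e^{-\kappa^2/(1-R)}}{\pi\sqrt{1-R^2}}=b^2R+O(R^3).\tag{2}
$$

Thus $K$ is even and strictly increasing on $[0,1]$, with $K(0)=p^2$.

## III. ANNEALED FREE ENERGY FOR THE PIECE-WISE POTENTIAL

The annealed average involves only one student and the teacher, so it is determined by $K$.

**Proposition 1.** *For $V^{(0)}$ and $0<\beta\le\infty$,*

$$
\lim_{N\to\infty}\frac1N\log\mathbb E\mathcal Z=\max_{|R|\le1}\Big\{\mathsf H\Big(\frac{1+R}2\Big)+\alpha\log\big[1-2(1-e^{-\beta})(p-K(R))\big]\Big\}.\tag{3}
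$$

*The curvature of the function in braces at $R=0$ changes sign at*

$$
\alpha=\frac{p^2+\bar p^2+2p\bar p\,e^{-\beta}}{2b^2(1-e^{-\beta})}.\tag{4}
$$

These are the annealed expressions of [5], with the conjugate parameter eliminated. The proof is in Appendix A.

## IV. QUENCHED FREE ENERGY

### A. The Bayes-optimal case

Let $T=0$. For $0\le R\le1$ define

$$
P(R,x)=\mathbb P\big(|x+\sqrt{1-R}\,z'|\le\kappa\big),\qquad h(R)=\mathbb E\,\mathsf H\big(P(R,\sqrt R\,z)\big).\tag{5}
$$

So $h(R)$ is the entropy of a label when a fraction $R$ of the variance of its field is known. For $r\ge0$ define

$$
s_0(r)=\mathbb E\log2\cosh(r+\sqrt r z)-r,\qquad q_0(r)=\mathbb E\tanh^2(r+\sqrt r z).
$$

The functional called $-\mathcal G$ in [5, Sec. IV A] is $s_0(\hat R)+\hat R(1-R)/2-\alpha h(R)$. Eliminating $\hat R$ gives the profile

$$
F_\alpha(R)=G(R)-\alpha h(R),\qquad G(R)=\inf_{\hat R\ge0}\Big[s_0(\hat R)+\frac{\hat R}2(1-R)\Big].\tag{6}
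$$

Maxima of $F_\alpha$ are minima of the free energy.

**Theorem 1.** *For all $\kappa,\alpha>0$,*

$$
\frac1N\log\mathcal Z\longrightarrow f(\alpha):=\max_{0\le R\le1}F_\alpha(R)\qquad\text{in }L^2.\tag{7}
$$

*For all but countably many $\alpha$ the maximizer $R^*$ is unique. Whenever it is unique, a Gibbs sample $w$ satisfies $|w\cdot w_0|/N\to R^*$ in probability.*

The idea of the proof is simple. Suppose the student has overlap $q$ with the teacher. Removing one example raises the posterior entropy by $h(q)$. Increasing the strength of a Gaussian observation of the teacher by $\theta/N$ lowers it by $\theta(1-q)/2$. After $M$ such exchanges only independent spins remain. A constant $\theta$ gives the lower bound in (7), and $\theta=-2h'(q)$ gives the upper bound.

To describe the transitions, let $\rho=-2h'$, let $\lambda$ be the inverse function of $q_0$, and put $a=\lambda/\rho$ on $(0,1)$. The saddle-point equations $R=q_0(\hat R)$ and $\hat R=\alpha\rho(R)$ then reduce to $a(R)=\alpha$. Define

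$$
\alpha^{(2)}=\frac{p\bar p}{b^2}=\frac{\pi e^{\kappa^2}}{2\kappa^2}\operatorname{erf}\frac\kappa{\sqrt2}\operatorname{erfc}\frac\kappa{\sqrt2},\qquad
\alpha^{(1)}=\max_{0\le R<1}\frac{G(R)}{h(R)},\qquad
\alpha^{\rm sp}=\max_{0<R<1}a(R).\tag{8}
$$

**Theorem 2.** *For every $\kappa>0$ the maxima in (8) are attained, $\alpha^{\rm sp}>\max(\alpha^{(1)},\alpha^{(2)})$, and the following hold.*

1. *(Second-order instability.) The point $R=0$ is a strict local maximum of $F_\alpha$ for $\alpha\le\alpha^{(2)}$, and a strict local minimum for $\alpha>\alpha^{(2)}$. For $\alpha=(1+\epsilon)\alpha^{(2)}$ with small $\epsilon>0$, there is a local maximum at $R=\epsilon/\gamma+O(\epsilon^2)$, where $\gamma=1+(2p-1)b/(p\bar p)>0$.*

2. *(First-order transition.) The point $R=1$ is always a strict local maximum. For $\alpha>\alpha^{(1)}$ it is the only global one, and $f(\alpha)=0$. For $\alpha<\alpha^{(1)}$ we have $f(\alpha)>0$, and all global maxima lie in $[0,R_1]$, where $R_1<1$ depends only on $\kappa$.*

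3. *(Spinodal.) There is a local maximum in $[0,1)$ if $\alpha<\alpha^{\rm sp}$, and there is none if $\alpha>\alpha^{\rm sp}$.*

4. *(Learning in two stages.) For small $\alpha$ the only global maximum is $R=0$. For $\alpha^{(2)}<\alpha<\alpha^{(1)}$ all global maxima lie in $(0,R_1]$. This window is nonempty for $\kappa=1$ and for all large $\kappa$.*

As in [5], "second order" refers to the local bifurcation at $R=0$, which may occur when that state is already metastable. Part 1 shows that a suboptimal branch is born there for every $\kappa$. Drawing the lines (8), and deciding which local maximum is the global one at given parameters, remains a one-dimensional numerical task that we do not repeat.

### B. Behavior in temperature

For $\beta<\infty$, the RS functional of [5] is, up to an additive constant,

$$
-R\hat R+\frac{\hat q}2(q-1)+\mathbb E\log2\cosh(\hat R+\sqrt{\hat q}\,z)+\alpha\,\mathcal E(q,R),\tag{9}
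$$

where

$$
\mathcal E(q,R)=\mathbb E\,L_{\sigma(z'')}\big(q,\,Rz''+\sqrt{q-R^2}\,z\big),\qquad L_\pm(q,x)=\log\mathbb E\,e^{-\beta V(x+\sqrt{1-q}\,z',\,\pm1)}.
$$

Both potentials enter the instability only through the two numbers

$$
c_\pm=\frac{\mathbb E\big[(z^2-1)e^{-\beta V(z,\pm1)}\big]}{\mathbb E\,e^{-\beta V(z,\pm1)}}.
$$

**Proposition 2.** *Fix $0<\beta<\infty$. For $R^2<q$ and small $q,\hat q$, the saddle-point update $\hat R=\alpha\,\partial_R\mathcal E$, $R_{\rm new}=\mathbb E\tanh(\hat R+\sqrt{\hat q}\,z)$ satisfies*

$$
R_{\rm new}=\big[\alpha b(c_--c_+)+O(q+\hat q)\big]R.
$$

*Hence the paramagnetic point of (9) becomes unstable in $R$ at $1/\alpha=b(c_--c_+)$. For $V^{(0)}$ this reads*

$$
\alpha=\frac{(p+e^{-\beta}\bar p)(\bar p+e^{-\beta}p)}{b^2(1-e^{-2\beta})},\tag{10}
$$

*and for $V^{(1)}$ it reads*

$$
\frac1\alpha=\beta b\left[\frac{\beta J_-+2\varphi(0)e^{-\beta\kappa}-2\varphi(\kappa)}{\bar p+J_-}+\frac{2\varphi(\kappa)-\beta J_+}{p+J_+}\right],\tag{11}
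$$

*where*

$$
J_+=e^{\beta\kappa+\beta^2/2}\operatorname{erfc}\frac{\kappa+\beta}{\sqrt2},\qquad J_-=e^{-\beta\kappa+\beta^2/2}\Big(\operatorname{erf}\frac{\kappa-\beta}{\sqrt2}+\operatorname{erf}\frac\beta{\sqrt2}\Big).
$$

These are the two instability lines of [5, Sec. IV B]. The expression given there for $V^{(1)}$ is (11) written over a common denominator.

## V. CONCLUSIONS

We have obtained the Bayes-optimal free entropy of the symmetric Perceptron by comparing the information in one label with the information in a weak Gaussian observation. The hard constraints and discrete patterns, which the earlier proofs approximate away, cause no difficulty in this comparison. The transitions then follow from the shape of $a(R)$, which starts at $\alpha^{(2)}$, initially rises, and tends to zero at $R=1$.

The argument relies on the Gibbs measure being the posterior, and this fails at $T>0$ with a noiseless teacher. Determining where (9) is exact would therefore require other tools. The recent variational formulas for Perceptrons without a teacher [14] are a natural starting point.

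## Appendix A: Annealed free energy

We first record the form of the central limit theorem used in both appendices. Fix $n$, take $w^1,\dots,w^n\in\{\pm1\}^N$, and let $\Sigma_{jl}=w^j\cdot w^l/N$. Let $\Gamma(\Sigma)$ be the measure of $[-\kappa,\kappa]^n$ under $\mathcal N(0,\Sigma)$. For a fresh pattern $\xi$,

$$
\mathbb P_\xi\big(|\xi\cdot w^j|\le\kappa\sqrt N\text{ for all }j\big)=\Gamma(\Sigma)+o(1),\quad\text{uniformly in }w^1,\dots,w^n.\tag{A1}
$$

Indeed, the fields have characteristic function $\prod_i\cos\big(\sum_jt_jw_i^j/\sqrt N\big)=e^{-t\cdot\Sigma t/2}+o(1)$. Correlation matrices form a compact set, so it suffices to consider sequences along which $\Sigma$ converges. The boundary of the cube is null for the limit law, because each marginal is a standard Gaussian. This proves (A1), and the same observation shows that $\Gamma$ is uniformly continuous.

*Proof of Proposition 1.* By (A1), a student with overlap $R$ mislabels a pattern with probability $2(p-K(R))+o(1)$. The main term is at most $2p\bar p\le1/2$. The student's mean Boltzmann weight is therefore the $M$-th power of the bracket in (3), up to a factor $e^{o(N)}$. There are $\exp[N\mathsf H(\frac{1+R}2)+O(\log N)]$ such students, and $N+1$ possible overlaps. This proves (3). By (2), the curvature at $R=0$ is

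$$
-1+\frac{2\alpha(1-e^{-\beta})b^2}{1-2(1-e^{-\beta})p\bar p},
$$

which gives (4). ∎

## Appendix B: Quenched free energy

Besides Itô's formula, we use three standard results.

* **I-MMSE** [13]. If $X$ is a bounded random vector and $g$ is an independent standard Gaussian vector, then $\frac d{dr}I(X;\sqrt rX+g)=\frac12\mathbb E\big|X-\mathbb E[X\mid\sqrt rX+g]\big|^2$.
* **Efron–Stein** [15]. A square-integrable function $U$ of independent variables satisfies $\operatorname{Var}U\le\sum_j\mathbb E\operatorname{Var}_jU$, where $\operatorname{Var}_j$ is the variance over the $j$-th variable alone.
* **Gaussian Poincaré** [15]. For $B\sim\mathcal N(0,rI)$ and smooth Lipschitz $U$, $\operatorname{Var}U(B)\le r\,\mathbb E|\nabla U(B)|^2$.

Subsections B.1–B.3 prove (7), and B.4 proves the rest of Theorem 1.

### B.1 The scalar functions

By dominated convergence, $h$ is continuous on $[0,1]$, and $h(1)=0$.

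**Lemma 1.** *On $[0,1)$, the function $\rho=-2h'$ is continuous and nondecreasing, and*

$$
\rho(R)=\mathbb E\,\frac{(\partial_xP)^2}{P(1-P)}(R,\sqrt R\,z)\ \ge\ 4\,\mathbb E(\partial_xP)^2(R,\sqrt R\,z)=4K'(R).\tag{B1}
$$

*In particular, $h$ is concave and strictly decreasing.*

*Proof.* Let $W$ be a scalar Brownian motion. Then $P_t=P(t,W_t)$ is the conditional probability that $|W_1|\le\kappa$. Both $P_t$ and $D_t=\partial_xP(t,W_t)$ are martingales for $t<1$, and $dP_t=D_t\,dW_t$.

The conditional covariance of $\mathbf 1_{|W_1|\le\kappa}$ and $W_1-W_t$ is $(1-t)D_t$. By Cauchy–Schwarz, $D_t^2/(P_t(1-P_t))\le1/(1-t)$. Itô's formula for the bounded process $\mathsf H(P_t)$ therefore gives the first equality in (B1), and dominated convergence gives continuity.

The function $(D,P)\mapsto D^2/P+D^2/(1-P)$ is convex, so $\rho$ is nondecreasing by Jensen's inequality. Finally, $P(1-P)\le1/4$ and $K(t)=\mathbb EP_t^2=p^2+\int_0^t\mathbb ED_s^2\,ds$. ∎

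The function $s_0(r)$ is the entropy of a uniform spin $X$ given $\sqrt rX+z$. So $s_0(\infty)=0$, and I-MMSE gives $s_0'=-(1-q_0)/2$. A shift of the Gaussian variable gives

$$
1-q_0(r)=e^{-r/2}\,\mathbb E\operatorname{sech}(\sqrt r z).\tag{B2}
$$

Hence $q_0$ increases strictly from $0$ to $1$. For $R<1$, the infimum defining $G(R)$ is attained at $\hat R=\lambda(R)$, and $G'=-\lambda/2$. The bounds $0\le G(R)\le s_0(r)+r(1-R)/2$, valid for every $r$, show that $G$ is continuous at $1$ with $G(1)=0$.

### B.2 The information in one example

Let $B$ be an independent Brownian motion in $\mathbb R^N$, and set $Y_r=rw_0+B_r$. Let $\mathcal F_{k,r}$ be generated by the first $k$ labeled examples and by $(Y_u)_{u\le r}$. By Bayes' rule, the law of $w_0$ given $\mathcal F_{k,r}$ is $e^{Y_r\cdot w}/Z_{k,r}$ on the students that fit those $k$ labels. Write $\langle\cdot\rangle$ for this law and $m_{k,r}$ for its mean. Given $\mathcal F_{k,r}$, the teacher and independent samples from $\langle\cdot\rangle$ are i.i.d.

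Define

$$
s_k(r)=\frac1NH(w_0\mid\mathcal F_{k,r})=\frac1N\mathbb E\log Z_{k,r}-r,\qquad q_k(r)=\frac1N\mathbb E|m_{k,r}|^2.
$$

For $k=0$ these agree with the earlier definitions, and $s_M(0)=\mathbb E\log\mathcal Z/N$. Apply I-MMSE conditionally on the examples, and note that $m_{k,r}$ is a martingale in $r$. This gives

$$
s_k'=-\frac{1-q_k}2,\qquad \mathbb E|m_{k,r+\delta}-m_{k,r}|^2=N\big[q_k(r+\delta)-q_k(r)\big].\tag{B3}
$$

In particular, $q_k$ is nondecreasing.

Let $\Pi_{k,r}=\langle\mathbf 1\{|\xi^{k+1}\cdot w|\le\kappa\sqrt N\}\rangle$ be the predicted probability that the next label is $+1$. That label is a function of $w_0$ and $\xi^{k+1}$, so the chain rule for entropy gives

$$
N\big[s_k(r)-s_{k+1}(r)\big]=\mathbb E\,\mathsf H(\Pi_{k,r}).\tag{B4}
$$

**Lemma 2.** $\operatorname{Var}\log Z_{k,r}\le Nr+2k$.

*Proof.* Flipping coordinates shows that the law of $Z_{k,r}$ given $w_0$ does not depend on $w_0$. We may therefore apply Efron–Stein conditionally on $w_0$, to the variables $B_r,\xi^1,\dots,\xi^k$, and then average over $w_0$.

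The gradient in $B_r$ is $m_{k,r}$, so this variable contributes at most $Nr$. The pattern $\xi^\mu$ contributes at most $\mathbb E\log^2(Z_{k,r}/Z^{(\mu)})$, where $Z^{(\mu)}$ omits example $\mu$. This ratio is the conditional probability of the observed label $\sigma_0^\mu$, given $\xi^\mu$ and all other observations. There are two possible labels, so the contribution is at most $2\max_{0\le x\le1}x\log^2x=8e^{-2}<2$. ∎

Call $(k,r)$ *regular* if $q_k(r+N^{-1/4})-q_k(r)\le N^{-1/8}$. Since $q_k$ is monotone with values in $[0,1]$, we have $\int_0^\infty[q_k(r+\delta)-q_k(r)]\,dr\le\delta$. By Markov's inequality,

$$
\operatorname{Leb}\{r\ge0:(k,r)\text{ is not regular}\}\le N^{-1/8}\quad\text{for every }k.\tag{B5}
$$

In the next two lemmas, convergence is uniform over regular pairs with $k/N$ and $r$ bounded.

**Lemma 3.** *Let $w$ be a sample from $\langle\cdot\rangle$. At regular pairs, both $|m_{k,r}|^2/N-q_k(r)$ and $w\cdot w_0/N-q_k(r)$ tend to zero in $L^1$.*

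*Proof.* For $\delta>0$ write

$$
\mathcal F=\mathcal F_{k,r},\quad m=m_{k,r},\quad m'=m_{k,r+\delta},\quad q=q_k(r),\quad \eta=q_k(r+\delta)-q,\quad y=Y_{r+\delta}-Y_r.
$$

*Thermal fluctuations.* Let $v$ be a random vector with $|v|^2\le N$ that, given $\mathcal F$, is independent of $(w_0,Y)$. Then $m'\cdot v$ is the best predictor of $w_0\cdot v$ from $\mathcal F_{k,r+\delta}$ and $v$. It does at least as well as $y\cdot v/\delta$, whose error is $(B_{r+\delta}-B_r)\cdot v/\delta$. Thus

$$
\mathbb E\big[(w_0-m')\cdot v\big]^2\le N/\delta.\tag{B6}
$$

Together with (B3), this gives $\|(w_0-m)\cdot v\|_{L^2}\le\sqrt{N/\delta}+N\sqrt\eta$. Now write

$$
w\cdot w_0-|m|^2=(w_0-m)\cdot w+(w-m)\cdot m.
$$

The last term has the same law as $(w_0-m)\cdot m$. Taking $v=w$ and $v=m$, we obtain

$$
\frac1N\big\|w\cdot w_0-|m|^2\big\|_{L^2}\le\frac2{\sqrt{N\delta}}+2\sqrt\eta.\tag{B7}
$$

*Disorder fluctuations.* Let $\Delta=\mathbb E[\log Z_{k,r+\delta}\mid\mathcal F]-\log Z_{k,r}$. Given $\mathcal F$, the vector $y$ has mean $\delta m$. Its density with respect to $\mathcal N(0,\delta I)$ is

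$$
e^{-N\delta/2}\langle e^{y\cdot w}\rangle=e^{-N\delta/2}Z_{k,r+\delta}/Z_{k,r}.
$$

Its relative entropy with respect to $\mathcal N(\delta m,\delta I)$ is therefore $\Delta-N\delta/2-\delta|m|^2/2$, and this is nonnegative. On the other hand, (B3) gives

$$
\mathbb E\Delta=\frac N2\int_r^{r+\delta}(1+q_k)\le\frac{N\delta}2(1+q+\eta).
$$

Subtracting,

$$
\frac{|m|^2}N-q\le\eta+\frac2{N\delta}(\Delta-\mathbb E\Delta).
$$

The left side has mean zero, so its $L^1$ norm is twice the mean of its positive part. For $\delta\le1$, Lemma 2 gives $\mathbb E|\Delta-\mathbb E\Delta|=O(\sqrt N)$. Hence

$$
\mathbb E\Big|\frac{|m|^2}N-q\Big|\le2\eta+O\Big(\frac1{\delta\sqrt N}\Big).\tag{B8}
$$

Take $\delta=N^{-1/4}$ in (B7) and (B8). ∎

**Lemma 4.** *At regular pairs, with $q=q_k(r)$, every continuous $\psi$ on $[0,1]$ satisfies*

$$
\mathbb E\,\psi(\Pi_{k,r})=\mathbb E\,\psi\big(P(q,\sqrt q\,z)\big)+o(1).
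$$

*In particular, $\mathbb E\,\mathsf H(\Pi_{k,r})=h(q)+o(1)$.*

*Proof.* By (A1), $\mathbb E\,\Pi_{k,r}^n=\mathbb E\,\Gamma(\Sigma)+o(1)$, where $\Sigma$ is the overlap matrix of $n$ independent samples from $\langle\cdot\rangle$. By Lemma 3, each off-diagonal entry is $q+o(1)$ in probability. When all these entries equal $q$, we have $\Gamma(\Sigma)=\mathbb E\,P(q,\sqrt q\,z)^n$. This proves the claim for polynomials, and the Weierstrass theorem extends it to $\psi$. ∎

### B.3 The free entropy

Put $\ell(\theta,q)=\theta(1-q)/2-h(q)$. Since $\partial_q\ell=(\rho(q)-\theta)/2$, Lemma 1 gives

$$
\ell(\rho(x),x)\le\ell(\rho(x),q)\qquad\text{for }x\in[0,1),\ q\in[0,1].\tag{B9}
$$

Fix $C<\infty$. For $\theta\in[0,C]$, Eqs. (B3) and (B4) give the exact cost of one exchange:

$$
N\big[s_{k+1}(r)-s_k(r+\theta/N)\big]=\frac N2\int_r^{r+\theta/N}(1-q_k)-\mathbb E\,\mathsf H(\Pi_{k,r}).\tag{B10}
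$$

This quantity is always bounded. At a regular pair it equals $\ell(\theta,q_k(r))+o(1)$, by Lemma 4 and because $\theta/N\le N^{-1/4}$ for large $N$.

Now take any nondecreasing functions $\Theta_0,\dots,\Theta_{M-1}:[0,\infty)\to[0,C]$, which may depend on $N$. Starting from $u\in[0,N^{-1/16}]$, define a deterministic path by

$$
r_M=u,\qquad \theta_k=\Theta_k(r_{k+1}),\qquad r_k=r_{k+1}+\theta_k/N.
$$

By induction, $r_k-u$ is nondecreasing in $u$, so the map $u\mapsto r_k$ never decreases distances. By (B5), the set of $u$ for which $(k,r_{k+1})$ is not regular has measure at most $N^{-1/8}$. Averaging over $u$, we find a starting point whose path has at most $MN^{-1/16}$ irregular steps.

Sum (B10) along this path, and use $|s_k'|\le1/2$ to discard $u$ at both ends. With $\hat R=\frac1N\sum_k\theta_k$ and $\tilde q_k=q_k(r_{k+1})$, we obtain the sum rule

$$
s_M(0)=s_0(\hat R)+\frac1N\sum_{k=0}^{M-1}\ell(\theta_k,\tilde q_k)+o(1).\tag{B11}
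$$

*Lower bound.* Fix $R<1$ and take $\Theta_k\equiv\rho(R)$. By (B9), $\ell(\theta_k,\tilde q_k)\ge\ell(\theta_k,R)$. Hence

$$
s_M(0)\ge s_0(\hat R)+\frac{\hat R}2(1-R)-\alpha h(R)+o(1)\ge F_\alpha(R)+o(1).
$$

Since $F_\alpha$ is continuous, $\liminf s_M(0)\ge f(\alpha)$.

*Upper bound.* Fix $\epsilon\in(0,1)$ and take $\Theta_k(r)=\rho(\min\{q_k(r),1-\epsilon\})$. Then $\theta_k=\rho(x_k)$ with $x_k=\min\{\tilde q_k,1-\epsilon\}$. For every $R\in[0,1]$,

$$
\ell(\theta_k,\tilde q_k)\le\ell(\theta_k,x_k)+h(1-\epsilon)\le\ell(\theta_k,R)+h(1-\epsilon).
$$

The first inequality uses $h\ge0$ when $\tilde q_k>x_k$, and the second is (B9). Choose $R=q_0(\hat R)$, so that $s_0(\hat R)+\hat R(1-R)/2=G(R)$. Then (B11) gives

$$
s_M(0)\le F_\alpha(R)+\alpha h(1-\epsilon)+o(1)\le f(\alpha)+\alpha h(1-\epsilon)+o(1).
$$

Letting $\epsilon\to0$ shows that $s_M(0)\to f(\alpha)$. By Lemma 2, $\operatorname{Var}\log\mathcal Z\le2M$, and (7) follows. ∎

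### B.4 The overlap

The function $f$ is a maximum of affine functions of $\alpha$, with slopes $-h(R)$, and $h$ is continuous and injective on a compact interval. So $f$ is convex, and it is differentiable exactly where the maximizer $R^*$ is unique. This excludes only countably many $\alpha$. Fix an $\alpha$ with a unique maximizer, so that $f'(\alpha)=-h(R^*)$.

By (B5), we can choose $u\in[N^{-1/16},2N^{-1/16}]$ such that $(M,u)$ is regular. Conditioning reduces entropy, so (B4) is nonincreasing in $k$, and $s_k(r)$ is convex in $k$. For both $r=0$ and $r=u$, we have $s_{\lfloor tN\rfloor}(r)\to f(t)$ for every $t>0$. Slopes of convex functions converge wherever the limit is differentiable, so

$$
\mathbb E\,\mathsf H(\Pi_{M,0})\to h(R^*),\qquad \mathbb E\,\mathsf H(\Pi_{M,u})\to h(R^*).
$$

Lemma 4 now gives $q_M(u)\to R^*$ and $\mathbb E\,\Pi_{M,u}^2\to K(R^*)$.

The variable $\Pi_{M,0}$ is a conditional expectation of $\Pi_{M,u}$, and $\mathsf H(x)+2x^2$ is concave. Therefore

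$$
0\le2\,\mathbb E\big[\Pi_{M,u}^2-\Pi_{M,0}^2\big]\le\mathbb E\,\mathsf H(\Pi_{M,0})-\mathbb E\,\mathsf H(\Pi_{M,u})\to0.
$$

Let $w$ be a sample from the original Gibbs measure. By (A1) with $n=2$,

$$
\mathbb E\,K(w\cdot w_0/N)=\mathbb E\,\Pi_{M,0}^2+o(1)\to K(R^*).\tag{B12}
$$

Now give $w$ its own independent side channel of strength $u$. Let $\tilde m$ be the resulting posterior mean of $w$, and let $m=m_{M,u}$. Apply (B6) with $r=0$ and $\delta=u$, first to $w_0$ with $v=w$, and then to $w$ with $v=m$. This gives

$$
\|w_0\cdot w-m\cdot\tilde m\|_{L^2}\le2\sqrt{N/u}=o(N).
$$

By Lemma 3, both $|m|^2/N$ and $|\tilde m|^2/N$ tend to $R^*$ in probability. Cauchy–Schwarz then gives $|w\cdot w_0|/N\le R^*+o(1)$ in probability.

So the bounded variable $K(R^*)-K(w\cdot w_0/N)$ has a vanishing negative part, and by (B12) it has a vanishing mean. It therefore tends to zero in $L^1$. Since $K$ is even and strictly increasing on $[0,1]$, this completes the proof of Theorem 1. ∎

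### B.5 The transitions

By B.1,

$$
F_\alpha'(R)=\frac{\rho(R)}2\big(\alpha-a(R)\big),\qquad \frac{G(R)}{h(R)}=\frac{\int_R^1a\rho}{\int_R^1\rho}.\tag{B13}
$$

The function $a$ is positive and continuous on $(0,1)$. We need its behavior at the two ends.

*Near $R=1$.* Equation (B2) gives $\lambda(R)\le2\log\frac1{1-R}$. Equations (B1) and (2) give $\rho(R)\ge c(1-R)^{-1/2}$ for some $c>0$. Hence $a(R)\to0$.

*Near $R=0$.* Equation (B2) gives $q_0(r)=r-r^2+O(r^3)$, so $\lambda(R)=R+R^2+O(R^3)$. Taylor's formula gives

$$
P(R,x)=p-\tfrac b2(x^2-R)+O(x^4+R^2),\qquad \partial_xP=-bx+O(|x|^3+R|x|).
$$

Insert these in (B1) with $x=\sqrt R\,z$. The integrand is bounded for $R\le1/2$, so the region $|x|>1$ contributes an exponentially small amount. Using (2) and $\mathbb E[x^2(x^2-R)]=2R^2$, we find

$$
\rho(R)=\frac{K'(R)}{p\bar p}+\frac{(1-2p)b^3}{(p\bar p)^2}R^2+O(R^3),\qquad a(R)=\alpha^{(2)}\big[1+\gamma R+O(R^2)\big].\tag{B14}
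$$

Here $p\bar p\,\gamma=(p-b)\bar p+pb$ is positive, because $p-b=\mathbb E[z^2\mathbf 1_{|z|\le\kappa}]>0$.

*Proof of Theorem 2.* The function $a$ starts at $\alpha^{(2)}$, initially rises, and tends to $0$ at $1$. So its maximum is attained in $(0,1)$ and exceeds $\alpha^{(2)}$. By (B13), $G/h$ is a weighted average of $a$ over $(R,1)$. It therefore tends to $0$ at $1$, and attains its maximum at some $R_1<1$. This maximum is strictly less than $\alpha^{\rm sp}$.

Part 1 follows from the sign of $\alpha-a(R)$ in (B14).

For part 2, $F_\alpha'>0$ near $1$, so $R=1$ is a strict local maximum, with $F_\alpha(1)=0$. Write $F_\alpha=F_{\alpha^{(1)}}+(\alpha^{(1)}-\alpha)h$, and note that $F_{\alpha^{(1)}}\le0=F_{\alpha^{(1)}}(R_1)$. If $\alpha>\alpha^{(1)}$, then $F_\alpha<0$ on $[0,1)$. If $\alpha<\alpha^{(1)}$, then $F_\alpha(R_1)>0$. In that case $F_\alpha(R)<F_\alpha(R_1)$ for all $R>R_1$, because $h$ is strictly decreasing.

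For part 3, if $\alpha>\alpha^{\rm sp}$, then $F_\alpha$ is strictly increasing. If $\alpha<\alpha^{\rm sp}$, then $F_\alpha'(R')<0$ for some $R'\in(0,1)$. A maximizer of $F_\alpha$ on $[0,R']$ is then a local maximum in $[0,R')$.

For part 4, take $\alpha$ smaller than both $\inf_{(0,1/2]}a$ and $(G(0)-G(1/2))/h(0)$. Then $F_\alpha$ decreases strictly on $[0,1/2]$, and $F_\alpha\le G(1/2)<F_\alpha(0)$ on $[1/2,1]$. The statement about the window follows from parts 1 and 2. Finally,

$$
\alpha^{(1)}\ge\frac{G(0)}{h(0)}=\frac{\log2}{\mathsf H(p)}\ge1.
$$

At $\kappa=1$ we have $p\bar p<0.22<0.23<b^2$, so $\alpha^{(2)}<1$. As $\kappa\to\infty$, $\bar p\sim2\varphi(\kappa)/\kappa$ and $\mathsf H(p)\sim\kappa\varphi(\kappa)$, so $\alpha^{(2)}\mathsf H(p)\sim1/(2\kappa^2)\to0$. In both cases $\alpha^{(2)}<\alpha^{(1)}$. ∎

### B.6 The piece-wise and linear potentials

*Proof of Proposition 2.* The functions $L_\pm$ are smooth for $q<1$ and even in $x$, and $\partial_x^2L_\pm(0,0)=c_\pm$. Both potentials satisfy $|V(x,s)-V(x',s)|\le1+|x-x'|$. So the tilted law of $z'$ has density $O(e^{\beta|z'|})$ relative to the Gaussian, uniformly in $x$. The $x$-derivatives of $L_\pm$ are given by cumulants of this law, and each is therefore bounded for $q\le1/2$.

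The Gaussian pair defining $\mathcal E$ has covariance $R$. Apply the identity $\partial_Rn=\partial_x\partial_yn$ to its density and integrate by parts. The teacher's field contributes only at $\pm\kappa$, and the two contributions are equal by symmetry:

$$
\partial_R\mathcal E=2\varphi(\kappa)\,\mathbb E\,\partial_x(L_--L_+)\big(q,\ \kappa R+\sqrt{q-R^2}\,z\big).
$$

As a function of the shift $\kappa R$, this expectation is odd, has a bounded third derivative, and has slope $c_--c_++O(q)$ at zero. Since $R^2<q$, we get $\partial_R\mathcal E=[b(c_--c_+)+O(q)]R$. Similarly, $\mathbb E\tanh(\hat R+\sqrt{\hat q}\,z)=[1+O(\hat q+\hat R^2)]\hat R$. This proves the general formula.

For $V^{(0)}$, the definition of $b$ gives

$$
c_+=-\frac{(1-e^{-\beta})b}{p+e^{-\beta}\bar p},\qquad c_-=\frac{(1-e^{-\beta})b}{\bar p+e^{-\beta}p},
$$

and (10) follows.

For $V^{(1)}$, put $g_\pm(x)=e^{-\beta V^{(1)}(x,\pm1)}$. Completing the square shows that $J_\pm$ is the Gaussian integral of $g_\pm$ over the misclassified region. Hence $\mathbb Eg_+(z)=p+J_+$ and $\mathbb Eg_-(z)=\bar p+J_-$. Using $\mathbb E[(z^2-1)g(z)]=\mathbb E[zg'(z)]$ and one more integration by parts,

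$$
c_+=\beta\,\frac{\beta J_+-2\varphi(\kappa)}{p+J_+},\qquad c_-=\beta\,\frac{\beta J_-+2\varphi(0)e^{-\beta\kappa}-2\varphi(\kappa)}{\bar p+J_-},
$$

and (11) follows. ∎
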